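# Distributed Economic Dispatch with an Energy Router on Fixed Undirected Networks: Convergence, Router Matching and Arbitrary Mode Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Li proposed a consensus algorithm for the economic dispatch (ED) of a microgrid that an energy router (ER) connects to and disconnects from the main grid. Its feedback gain vanishes, and its convergence in the isolated mode was left open. We consider fixed connected undirected networks, strongly convex costs, separable convex losses, and generation limits that leave some generator unsaturated at the isolated optimum. We show that the algorithm as stated can diverge, and that it converges globally once negative prices are replaced by zero in the generation formula.

We then study constant gains with equal, suitably normalized price steps. Among routers that take either all or a fixed fraction of their neighbors' mismatch estimates, exactly one admits a gain independent of the network. This is the *matched* router, whose fraction equals the step size of the estimator. We determine its exact gain threshold on every graph. For each of the other routers, including that of Chen and Li, there are weighted $N$-bus networks on which every safe gain is $O(1/N)$. Finally, below the threshold, the error decays exponentially after every mode switch, uniformly over all switching signals.

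## I. INTRODUCTION

Microgrids bring distributed generators (DGs) and loads together under local control. In an Energy Internet, each bus has an intelligent control unit (ICU), and an ER links the microgrid to the distribution system. The ER decides whether the microgrid is grid-connected or isolated, and only its neighbors are told. An ED algorithm must therefore find the cheapest balanced generation in either mode and recover after each switch. Since buses may be added later, its tuning should preferably not depend on the whole network.

Consensus methods for isolated microgrids are well developed. Zhang and Chow [2] use consensus on incremental costs. Yang, Tan and Xu [3] feed back a local estimate of the power mismatch. This is gradient tracking [4] applied to the dual problem, a connection that Zhang, You and Cai [5] use to prove convergence on digraphs. Lee and Shim [6] treat separable losses by dual decomposition. For smooth strongly convex objectives, Alghunaim *et al.* [7] obtain step sizes independent of the spectral gap, and Tian, Chai and Xu [8] compute exact worst-case rates. These results involve no ER. Moreover, generation limits destroy strong convexity of the dual objectives.

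Chen and Li [1] cover both modes with one algorithm, using gains $\sigma(k)\to0$ with $\sum_k\sigma(k)=\infty$. They prove convergence in the grid-connected mode and conservation of the total mismatch at a switch. In the isolated mode they prove optimality *assuming* that the prices converge, and they ask whether this assumption can be removed. Zhang *et al.* [9] add a reset controller and keep a vanishing gain. Their argument for the isolated mode shows that the increments of the average price tend to zero, which does not by itself give convergence.

In this paper we prove the following under Assumptions 1 and 2 below.

1. The generation formula of [1] has a pole, which can cause divergence (Proposition 1). After a local correction, the convergence assumption can be removed and a rate holds (Theorem 1).
2. With equal price steps, changing only the ER's update gives exponential convergence in both modes for a constant gain independent of the network. The gain threshold is exact on every graph (Theorem 2).
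3. Within the family of routers considered, this change is necessary (Theorem 3).
4. Recovery after a switch is exponential, uniformly over all switching signals and without a dwell time (Theorem 4). This also holds for the original router with a small constant gain. It fails for vanishing gains.

The proof of Theorem 1 follows the usual descent argument for gradient tracking. Theorem 2 uses the primal–dual form of gradient tracking [4], [7] and the sector viewpoint of [10]. When the two step sizes agree, its isolated-mode threshold already appears in the stability conditions of [8] for strongly convex objectives. To our knowledge, the matching condition, its necessity and the switching theorem are new.

Section II states the model. Section III treats vanishing gains, and Section IV treats constant gains and switching. Section V evaluates the results on the data of [1], and Section VI concludes.

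*Notation:* $\mathbf 1$ is the all-ones vector and $J=\mathbf 1\mathbf 1^T/N$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\operatorname{osc}v=\max_iv_i-\min_iv_i$. A superscript $+$ denotes the next iterate. A matrix is Schur if its spectral radius is less than one. The letter $c$ denotes positive constants that may change from line to line.

## II. PROBLEM FORMULATION AND PRELIMINARIES

### A. Graph Theory

The $N\ge2$ ICUs form a weighted undirected graph $\mathcal G$ with Laplacian $L$ and weighted degrees $d_i$. The diagonal $0$–$1$ matrix $A$ marks the ICUs that receive from the ER. The diagonal $0$–$1$ matrix $C\le A$ marks those that also send to it. We call the latter *gateways*.

We use the following standard facts [11].

**Lemma 1.**

(a) If an $N\times N$ stochastic matrix $X$ is irreducible with positive diagonal, then $X^{N-1}$ is positive and $X^k\to\mathbf 1\pi^T$ geometrically, where $\pi$ is its stationary distribution.

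(b) An irreducible nonnegative matrix with row sums at most one, and some row sum below one, is Schur. So is every nonnegative matrix that it dominates entrywise.

(c) If a stochastic matrix $X$ has a column with all entries at least $\eta\ge0$, then $\operatorname{osc}(Xv)\le(1-\eta)\operatorname{osc}v$.

### B. Economic Dispatch

Bus $i$ has load $P_{Di}$, generation cost $F_i$, loss $P_{Li}$ and net output $q_i(P)=P-P_{Li}(P)$. The grid price is $\lambda_0>0$, and $P_{MG}$ is the imported power. The ED problem is

$$
\min\ \sum_iF_i(P_i)+\lambda_0P_{MG}\quad\text{s.t.}\quad \sum_iq_i(P_i)+P_{MG}=\sum_iP_{Di},\quad \underline P_i\le P_i\le\overline P_i. \tag{1}
$$

In the grid-connected mode ($g=1$), $P_{MG}$ is free. In the isolated mode ($g=0$), $P_{MG}=0$. A bus without a DG has $\underline P_i=\overline P_i=0$.

**Assumption 1.** The functions $F_i$ and $P_{Li}$ are $C^2$. For some $\ell>0$, on $[\underline P_i,\overline P_i]$,

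$$F_i'\ge0,\qquad F_i''\ge1/\ell,\qquad 0\le P_{Li}'<1,\qquad P_{Li}''\ge0 .$$

Moreover, $\sum_iq_i(\underline P_i)<\sum_iP_{Di}<\sum_iq_i(\overline P_i)$, and some DG is strictly inside its limits at the isolated optimum.

*Remark 1:* In [1], $F_i=(P-\alpha_i)^2/(2\beta_i)+\gamma_i$ and $P_{Li}=B_iP^2$, with $\alpha_i\le0$, $\beta_i,B_i>0$ and $\underline P_i\ge0$. An unsaturated DG is assumed there too. That model is covered with $\ell=\max_i\beta_i$, provided that the penalty factors are positive, that is, $2B_i\overline P_i<1$.

Define the response of bus $i$ to a price $\lambda$, and the resulting surplus, by

$$
\Phi_i(\lambda)=\arg\min_{\underline P_i\le P\le\overline P_i}\big\{F_i(P)-\max\{\lambda,0\}\,q_i(P)\big\},\qquad p_i(\lambda)=q_i(\Phi_i(\lambda))-P_{Di}. \tag{2}
$$

For a vector $\lambda$, write $p(\lambda)=(p_i(\lambda_i))_i$.

**Lemma 2.** Let Assumption 1 hold.

(a) $\Phi_i$ and $p_i$ are bounded, nondecreasing and $\ell$-Lipschitz on $\mathbb R$.

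(b) $\sum_ip_i$ has a unique zero $\lambda^*$, and $\lambda^*>0$. Put $\lambda^{[0]}=\lambda^*$ and $\lambda^{[1]}=\lambda_0$. The unique optimum in mode $g$ is $P_i=\Phi_i(\lambda^{[g]})$, $P_{MG}=-\sum_ip_i(\lambda^{[g]})$.

(c) There is a bus $j$ such that, for each $R>0$, some $\nu>0$ satisfies $t\,[p_j(\lambda^*+t)-p_j(\lambda^*)]\ge\nu t^2$ for $|t|\le R$.

*Proof:* Let $\lambda>\lambda'\ge0$, $P=\Phi_i(\lambda)$ and $P'=\Phi_i(\lambda')$. Both objectives in (2) are $1/\ell$-strongly convex. Adding their optimality inequalities gives

$$(\lambda-\lambda')\,(q_i(P)-q_i(P'))\ge(P-P')^2/\ell .$$

Since $q_i$ is increasing and $1$-Lipschitz, (a) follows.

We have $\Phi_i(0)=\underline P_i$, and $\Phi_i(\lambda)=\overline P_i$ for large $\lambda$. Hence a zero $\lambda^*>0$ exists. On the feasible set of mode $g$, the cost differs by a constant from $\sum_i[F_i(P_i)-\lambda^{[g]}q_i(P_i)]$. This identifies the optimum.

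For an unsaturated DG $j$, the implicit function theorem applied to $F_j'=\lambda q_j'$ gives $p_j'(\lambda^*)=(q_j')^2/(F_j''+\lambda^*P_{Lj}'')>0$. Together with monotonicity, this proves (c) and the uniqueness of $\lambda^*$. ∎

## III. DISTRIBUTED ECONOMIC DISPATCH WITH A VANISHING GAIN

ICU $i$ stores a price $\lambda_i$ and a mismatch estimate $y_i$. The ER stores the vector $P_M$ of powers imported through the gateways, and $P_{MG}=\mathbf 1^TP_M$. Let $g(k)\in\{0,1\}$ be the mode at step $k$, let $E=\operatorname{diag}(\epsilon_i)$, and write $p(k)=p(\lambda(k))$.

The algorithm has three parts. First, prices and generations are updated:

$$
\lambda(k+1)=\lambda(k)-E\big[L\lambda(k)+g(k)A(\lambda(k)-\lambda_0\mathbf 1)\big]+\sigma(k)y(k),\qquad P_i(k)=\Phi_i(\lambda_i(k)). \tag{3}
$$

Second, the estimates are mixed:

$$
\tilde y(k+1)=Vy(k)-p(k+1)+p(k),\qquad V=I-\mu L. \tag{4}
$$

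Third, the ER imports an increment $r(k)$, or returns its account to the gateways when the microgrid is isolated:

$$
P_M(k+1)=g(k)[P_M(k)+r(k)],\qquad y(k+1)=\tilde y(k+1)+P_M(k)-P_M(k+1). \tag{5}
$$

We consider two kinds of router:

- the *absorbing* router of [1], with $r(k)=C\tilde y(k+1)$;
- the *proportional* router, with $r(k)=bCy(k)$ for a fixed $b>0$.

In both cases, only neighbors of the ER use $g(k)$. An initial state is *admissible* if $P_M(0)=0$ and $\mathbf 1^T(y(0)+p(0))=0$. The initial prices are arbitrary.

**Assumption 2.** $\mathcal G$ is connected and $C\neq0$. The steps are positive, with $\epsilon_i(d_i+A_{ii})<1$ and $\mu d_i<1$. For a proportional router, also $\mu d_i+bC_{ii}<1$.

For the absorbing router, these are Assumptions 5–7 of [1].

Put $W_g=I-E(L+gA)$. Put $Q=(I-C)V$ for the absorbing router and $Q=V-bC$ for a proportional one. By Lemma 1, $W_1$ and $Q$ are Schur; for the absorbing router, compare $Q$ with $(I-C/2)V$. Also $V^k\to J$ and $W_0^k\to\mathbf 1\pi^T$, where $\pi_i\propto1/\epsilon_i$.

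By (4) and (5), the vector $z=y+P_M+p$ satisfies

$$
z(k+1)=z(k)-\mu Ly(k),\qquad \mathbf 1^Tz(k)=0. \tag{6}
$$

This is the conservation law of [1]. We measure the error in mode $g$ by

$$\mathcal E_g(k)=\|\lambda(k)-\lambda^{[g]}\mathbf 1\|+\|y(k)\| .$$

By Lemma 2 and (6), the errors in $P$ and $P_{MG}$ and the power imbalance $\mathbf 1^Ty$ are all $O(\mathcal E_g)$.

Call $[s,t]$, with $t\le\infty$, a *$g$-interval* if $g(k)=g$ for $s\le k<t$ and, in case $g=0$, $P_M(s)=0$. The last condition holds one step after islanding.

**Theorem 1.** Let Assumptions 1 and 2 hold, with either router. There is $\sigma^*>0$, depending only on the network, the steps, the router and $\ell$, with the following property. For each $R>0$ there are $K,\kappa>0$ such that, on every $g$-interval $[s,t]$ with $0\le\sigma(k)\le\sigma^*$ and $\mathcal E_g(s)\le R$,

$$
\mathcal E_g(k)\le K\,\mathcal E_g(s)\cdot
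\begin{cases}
\exp\big(-\kappa\sum_{j=s}^{k-1}\sigma(j)\big),& g=0,\\
\exp(-\kappa(k-s)),& g=1.
\end{cases}
$$

In particular, suppose that the mode is eventually constant, $0\le\sigma(k)\to0$ and $\sum_k\sigma(k)=\infty$. Then the prices, the generations and $P_{MG}$ converge to their optimal values from every admissible initial state.

*Proof:* For $g=1$, put $\delta=\lambda-\lambda_0\mathbf 1$, $e=y$ and $Q_1=Q$. For $g=0$, put $\bar\lambda=\pi^T\lambda$, $\delta=\lambda-\bar\lambda\mathbf 1$, $e=(I-J)y$ and $Q_0=V$. In both cases $\lambda^+-\lambda=(W_g-I)\delta+\sigma y$. Hence

$$
\|\delta^+-W_g\delta\|\le c\sigma\|y\|,\qquad \|e^+-Q_ge\|\le\|p^+-p\|\le c(\|\delta\|+\sigma\|y\|).
$$

The matrices $W_g$ and $Q_g$ are Schur on the subspaces containing $\delta$ and $e$. These are $\pi^\perp$ and $\mathbf 1^\perp$ when $g=0$.

For a Schur operator $X$, let $H_X(v)=2\sum_{j\ge0}\|X^jv\|^2$. Young's inequality gives $H_X(Xv+u)\le H_X(v)-\|v\|^2+c\|u\|^2$. Let $H$ be $H_{Q_g}(e)$ plus a sufficiently large multiple of $H_{W_g}(\delta)$, and let $Z=\|\delta\|^2+\|e\|^2$. Then

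$$
Z\le H\le cZ,\qquad H^+\le H-Z+c_1\sigma^2\|y\|^2. \tag{7}
$$

If $g=1$, then $y=e$, and (7) proves the claim when $c_1\sigma^{*2}\le1/2$.

Let $g=0$. Put $\bar p=N^{-1}\sum_ip_i$ and $\Psi(t)=\int_{\lambda^*}^t\bar p$. By (6), $Jy=-Jp(\lambda)$. Therefore

$$y=-\bar p(\bar\lambda)\mathbf 1+w,\qquad w=e-J\big(p(\lambda)-p(\bar\lambda\mathbf 1)\big),\qquad \|w\|^2\le(1+\ell^2)Z .$$

Since $\bar\lambda^+=\bar\lambda+\sigma\pi^Ty$ and $\bar p$ is $\ell$-Lipschitz,

$$
\Psi(\bar\lambda^+)\le\Psi(\bar\lambda)-\tfrac\sigma2\bar p(\bar\lambda)^2+\tfrac\sigma2\|w\|^2+\tfrac{\ell\sigma^2}2\|y\|^2 .
$$

Add (7) and use $\|y\|^2\le2N\bar p(\bar\lambda)^2+2\|w\|^2$. For small enough $\sigma^*$, the function $U=\Psi(\bar\lambda)+H$ satisfies

$$
U^+\le U-\tfrac\sigma4\bar p(\bar\lambda)^2-\tfrac12Z. \tag{8}
$$

The function $\Psi$ is coercive and $U(s)\le cR^2$. Hence $\bar\lambda$ stays in a compact interval determined by $R$. On this interval, Lemma 2(a),(c) shows that $\Psi(\bar\lambda)$, $\bar p(\bar\lambda)^2$ and $(\bar\lambda-\lambda^*)^2$ agree up to constant factors. So do $U$ and $\mathcal E_0^2$. Thus (8) gives $U^+\le(1-c\sigma)U$, which proves the estimate.

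For the last assertion, start the interval after the last switch and after $\sigma(k)$ has permanently fallen below $\sigma^*$. ∎

The truncation at zero in (2) matters. The algorithm of [1] instead projects

$$
\frac{\beta_i\lambda+\alpha_i}{1+2B_i\beta_i\lambda} \tag{9}
$$

onto $[\underline P_i,\overline P_i]$ for all $\lambda$. This expression has a pole at $\lambda_i^-=-1/(2B_i\beta_i)$.

**Proposition 1.** Consider the model of Remark 1 under Assumptions 1 and 2, with generations computed from (9). Let $g\equiv0$, $0<\sigma(k)\to0$ and $\sum_k\sigma(k)=\infty$. Then $\lambda(k)\to\lambda^*\mathbf 1$ if and only if $\lambda_i(k)>\lambda_i^-$ for all $i$ and all large $k$. For every instance, some admissible initial state gives $\lambda_i(k)\to-\infty$ and $P_i(k)\equiv\overline P_i$.

*Proof:* For $\lambda\ge0$, (9) is the stationary point in (2). For $\lambda_i^-<\lambda<0$, it is negative, so its projection is $\underline P_i=\Phi_i(\lambda)$. The two formulas therefore agree above the pole. Sufficiency follows from Theorem 1, applied from a late time. Necessity holds because $\lambda^*>0$.

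For $\lambda<\lambda_i^-$, (9) exceeds $1/(2B_i)>\overline P_i$. Let $\eta=N^{-1}\sum_i(q_i(\overline P_i)-P_{Di})>0$. Start from $\lambda(0)=\Lambda\mathbf 1$ and $y(0)=-\eta\mathbf 1$, where $\Lambda<\min_i\lambda_i^-$. By induction, $P_i(k)=\overline P_i$, $y(k)=-\eta\mathbf 1$ and $\lambda(k)=\big(\Lambda-\eta\sum_{j<k}\sigma(j)\big)\mathbf 1$. ∎

## IV. DISTRIBUTED ECONOMIC DISPATCH WITH A CONSTANT GAIN

From now on we use (2), and $\sigma(k)\equiv\sigma>0$ unless stated otherwise.

Mode $g$ is *exponentially convergent* if, for each $R$, there are $K>0$ and $\rho\in(0,1)$ such that $\mathcal E_g(k)\le K\rho^{k-s}\mathcal E_g(s)$ on all $g$-intervals $[s,t]$ with $\mathcal E_g(s)\le R$.

Given $\ell$, a gain is *safe* for a network if, in each fixed mode, $P(k)$ converges to the optimum for all data satisfying Assumption 1 and all admissible initial states.

### A. The Matched Router

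Let $\epsilon_i=\epsilon$ for all $i$, and let $A=C$. Call the router *matched* if it is proportional with $b=\mu$. Prices and estimates then evolve under the same matrix $L_g=L+gC$. Let $\omega_g$ be its largest eigenvalue, and put

$$\kappa_g=\tfrac12(2-\epsilon\omega_g)(2-\mu\omega_g).$$

Gershgorin's theorem gives $\omega_g\le\max_i(2d_i+C_{ii})$. By Assumption 2, both factors are positive, and $0<\kappa_1\le\kappa_0$.

**Theorem 2.** Let Assumption 2 hold with $\epsilon_i=\epsilon$, $A=C$ and the matched router.

(a) If Assumption 1 holds and $\sigma\ell<\kappa_g$, then mode $g$ is exponentially convergent.

(b) If $\sigma\ell\ge\kappa_g$, then some lossless quadratic instance satisfying Assumption 1 has an admissible trajectory in mode $g$ on which $P(k)$ oscillates with period two.

Hence $\sigma$ is safe if and only if $\sigma\ell<\kappa_1$.

*Proof:* (a) Put

$$x=\lambda-\lambda^{[g]}\mathbf 1,\qquad f=\sigma\big(p(\lambda)-p(\lambda^{[g]}\mathbf 1)\big),\qquad u=\sigma y+f+\mu L_gx .$$

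Lemma 2(a) gives

$$\|f\|^2\le\sigma\ell\,f^Tx. \tag{10}$$

On a $g$-interval, $x^+=(I-\epsilon L_g)x+\sigma y$ and $\sigma y^++f^+=\sigma(I-\mu L_g)y+f$. Thus

$$x^+=x-(\epsilon+\mu)L_gx+u-f,\qquad u^+=u-\epsilon\mu L_g^2x .$$

The vector $u$ lies in the range of $L_g$. For $g=1$ this matrix is invertible, and for $g=0$ the claim follows from (6).

Take coordinates in an orthonormal eigenbasis of $L_g$, and keep the same letters for the coordinate with eigenvalue $\omega$. Put

$$m=\sqrt{\epsilon\mu}\,\omega\in[0,2),\qquad \vartheta=(\sqrt\epsilon-\sqrt\mu)^2\omega,\qquad v=f+\vartheta x .$$

Write $u=mw$, with $w=0$ if $\omega=0$. Then

$$x^+=(1-2m)x+mw-v,\qquad w^+=w-mx .$$

The quadratic form

$$S(x,w)=\frac{(2-m+m^2)x^2-4mxw+(2+m)w^2}{2-m}$$

has positive diagonal and determinant $1+m$, so it is positive definite. It satisfies

$$
S^+-S=-2vx+\frac{4v^2}{(2-m)^2}-D,\qquad D=m(x+x^+)^2+m^2\Big(x-w-\frac v{2-m}\Big)^2. \tag{11}
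$$

To check (11), put $a=(2-2m)x+mw$, so that $x+x^+=a-v$. Both sides expand to

$$
-ma^2-m^2(x-w)^2+2v\Big(ma-x+\frac{m^2(x-w)}{2-m}\Big)+\frac{2-m+m^2}{2-m}\,v^2 .
$$

Let $\kappa=\frac12(2-\epsilon\omega)(2-\mu\omega)$. Then $\kappa\ge\kappa_g$ and $(2-m)^2/2=\kappa+\vartheta$. By Cauchy–Schwarz, $v^2\le(\kappa+\vartheta)(f^2/\kappa+\vartheta x^2)$. Therefore (11) gives

$$S^+-S\le-2fx+2f^2/\kappa_g-D .$$

For $\omega>0$, the form $f^2+D$ is positive definite in $(x,w,f)$. Indeed, $D=0$ forces $w=x-v/(2-m)$ and then $v=(\kappa+\vartheta)x$. This means $f=\kappa x$, so $f=0$ gives $x=w=0$.

Now sum over the coordinates, and let $\mathcal S=\sum S$. Let $x_\perp$ be the projection of $x$ onto the range of $L_g$. Using (10) in both steps,

$$
\mathcal S^+-\mathcal S\le-2\Big(1-\frac{\sigma\ell}{\kappa_g}\Big)f^Tx-\sum D\le-c\big(f^Tx+\|x_\perp\|^2+\|w\|^2\big). \tag{12}
$$

If $g=1$, then $x_\perp=x$, and hence $\mathcal S^+\le(1-c)\mathcal S$.

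If $g=0$, then (12) keeps $x$ in a bounded set determined by $R$. On this set, Lemma 2(c) gives $f^Tx\ge\sigma\nu x_j^2$, where $x_j$ is the entry at the unsaturated bus. The form $x_j^2+\|x_\perp\|^2$ is positive definite in $x$. So again $\mathcal S^+\le(1-c)\mathcal S$.

Finally, $\sigma y=u-f-\mu L_gx$ and $\|f\|\le\sigma\ell\|x\|$. Thus $\mathcal S$ and $\mathcal E_g^2$ agree up to constant factors, which proves (a).

(b) Let $h=\kappa_g/\sigma\le\ell$. Give every bus the cost $P^2/(2h)$, the limits $[0,2h\lambda_0]$ and no loss. Let $\xi$ be a small eigenvector of $L_g$ for $\omega_g$. Direct substitution shows that

$$\lambda(k)=\lambda_0\mathbf 1+(-1)^k\xi,\qquad \sigma y(k)=-(2-\epsilon\omega_g)(-1)^k\xi$$

solves (3)–(5) in mode $g$. The loads $P_{Di}=P_i(0)+y_i(0)$ make the initial state admissible. They are close to $h\lambda_0$, so Assumption 1 holds. ∎

### B. Necessity of Matching

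Consider networks that satisfy the local normalization

$$\max\{\epsilon,\mu\}\,(2d_i+C_{ii})\le1\quad\text{for all }i. \tag{13}$$

For these networks $\kappa_1\ge1/2$. With the matched router, every $\sigma<1/(2\ell)$ is therefore safe, whatever the size or connectivity of the network. No other router in our family has such a gain.

**Theorem 3.** Fix $\epsilon,\mu\in(0,1)$. Let the router be absorbing, or proportional with $b\in(0,1)$ and $b\ne\mu$. There are a constant $\Gamma$ and weighted networks with arbitrarily large $N$, satisfying Assumption 2 and (13) with $\epsilon_i=\epsilon$, $A=C$ and one gateway, on which no gain $\sigma\ge\Gamma/(\ell N)$ is safe. The failure occurs in the grid-connected mode, for lossless quadratic data.

*Proof:* Put $\chi=b/\mu\ne1$, with $\chi=\infty$ for the absorbing router.

*Step 1: a cycle on five vertices.* Fix a small $a>0$. For $\theta\in(0,\infty]$, put $\tau_\theta=a^2/(2a+\theta)$, and let $a'=(\tau_1+\tau_\chi)/2$. Let $L_5$ be the Laplacian of the cycle $1,2,3,4,5$ in which the edge $\{2,3\}$ has weight $a'$ and the other edges have weight $a$. Put

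$$\Omega_\theta=L_5+\theta e_1e_1^T,\qquad G_\theta=\Omega_\theta^{-1}.$$

An inverse involving $\Omega_\infty$ means the inverse of the block on vertices $2,\dots,5$, padded with zeros.

Let $\mathcal D=\{2,4\}$ and $\mathcal B=\{3,5\}$, and let $v$ be column $3$ or $5$ of $G_\theta$. The equations at vertices $1$, $2$ and $4$ give

$$(a+a'-\tau_\theta)v_2=a'v_3+\tau_\theta v_5,\qquad 2v_4=v_3+v_5 .$$

Consequently

$$\det G_\theta[\mathcal D,\mathcal B]=\frac{a'-\tau_\theta}{2(a+a'-\tau_\theta)}\,\det G_\theta[\mathcal B,\mathcal B].$$

The denominator and the last determinant are positive. Since $a'$ lies strictly between $\tau_1$ and $\tau_\chi$, this minor has opposite signs for $\theta=1$ and $\theta=\chi$.

Let $\Delta_\infty=\operatorname{diag}(0,1,M,1,M)$. As $M\to\infty$,

$$M^{-1}(G_1\Delta_\infty G_\chi)[\mathcal D,\mathcal D]\to G_1[\mathcal D,\mathcal B]\,G_\chi[\mathcal D,\mathcal B]^T .$$

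We can therefore fix an integer $M$ with

$$\det\,(G_1\Delta_\infty G_\chi)[\mathcal D,\mathcal D]<0. \tag{14}$$

*Step 2: the network.* Replace the five vertices by groups of sizes $(n_1,\dots,n_5)=(1,n,Mn,n,Mn)$. If $\{i,j\}$ is a cycle edge of weight $w_{ij}$, join every bus of group $i$ to every bus of group $j$ with weight $w_{ij}/(n_in_j)$. The bus of group 1 is the gateway. All degrees are at most $2a$, so Assumption 2 and (13) hold for small $a$. On vectors that are constant on groups, $L$ acts as $(n\Delta_n)^{-1}L_5$, where $\Delta_n=\operatorname{diag}(1/n,1,M,1,M)$.

Place DGs only in groups 2 and 4, with cost $P^2/(2h)$, limits $[0,2h\lambda_0]$ and no loss. Let $\Pi$ be the coordinate projection onto these buses. While $\|\lambda-\lambda_0\mathbf 1\|_\infty\le\lambda_0$, the grid-connected dynamics of $x=\lambda-\lambda_0\mathbf 1$ and $y$ are

$$x^+=W_1x+\sigma y,\qquad y^+=Qy-h\Pi(x^+-x). \tag{15}$$

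*Step 3: an unstable eigenvalue.* Take $h=\ell$. We seek a solution $(1+t/n)^k(X,Y)$ of (15), constant on groups, with $t>0$. Its group values must satisfy

$$X=\sigma n(t\Delta_n+\epsilon\Omega_1)^{-1}\Delta_nY,\qquad Y=-\ell t\,(t\Delta_n+\mu\Omega_\chi)^{-1}\Pi X .$$

A nonzero solution exists if $\psi(t)=\det(I_2+\sigma\ell nt\,K_n(t))$ vanishes, where

$$K_n(t)=\big[(t\Delta_n+\epsilon\Omega_1)^{-1}\Delta_n(t\Delta_n+\mu\Omega_\chi)^{-1}\big][\mathcal D,\mathcal D].$$

This matrix is continuous in $(t,1/n)$ for $t\ge0$, including at $(0,0)$. By (14), there is $t_0>0$ such that, for all large $n$, $K_n(t_0)$ is bounded and $\det K_n(t_0)\le-c<0$. With $s=\sigma\ell nt_0$,

$$\psi(t_0)=1+s\operatorname{tr}K_n(t_0)+s^2\det K_n(t_0).$$

This is negative once $s$ exceeds a constant. Since $N\le(2M+3)n$, that is the case whenever $\sigma\ell N\ge\Gamma$, for a suitable $\Gamma$. As $\psi(0)=1$, there is a root in $(0,t_0)$. Hence (15) has an eigenvalue greater than one.

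*Step 4: a trajectory within the limits.* At $h=0$, system (15) is block triangular and Schur. By continuity, its spectral radius equals one for some $h\in(0,\ell)$. Fix this $h$, and take an eigenvalue $\zeta$ with $|\zeta|=1$ and an eigenvector $(X,Y)$.

We have $\Pi X\ne0$, since otherwise $\zeta$ would also be an eigenvalue at $h=0$. Normalize so that $X_i=1$ at some DG. For small $\eta>0$, the solution $\eta\operatorname{Re}(\zeta^k(X,Y))$ stays in the region where (15) is exact.

Put equal loads at the DG buses and none elsewhere, with the value that makes the initial state admissible. This value is close to $h\lambda_0$, so Assumption 1 holds. Then

$$P_i(k)-\Phi_i(\lambda_0)=h\eta\operatorname{Re}\zeta^k,$$

which does not tend to zero. ∎

*Remark 2:* On a $0$-interval the dynamics do not involve the router. Suppose that $\Gamma/N\le\sigma\ell<1/2$ in Theorem 3. By Theorem 2(a), the isolated microgrid then converges exponentially. It is the connection to the grid that causes the oscillation.

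*Remark 3:* With equal price steps, summing (3) over an infinite convergent $0$-interval gives

$$\sum_{k\ge s}\mathbf 1^Ty(k)=\frac{N\lambda^*-\mathbf 1^T\lambda(s)}{\sigma}.$$

The left side is the net energy deficit after islanding. On the networks of Theorem 3, matching permits a safe gain larger by a factor of order at least $N$. For the same prices at time $s$, it reduces this net deficit by the same factor.

### C. Arbitrary Mode Switching

Each islanding returns $P_M$ to the estimates, so rapid switching could conceivably make the state grow. The next lemma rules this out, with no upper bound on the gain.

**Lemma 3.** Let Assumptions 1 and 2 hold, with either router, and fix an admissible initial state. Then $y$ and $P_M$ are bounded uniformly over time, switching signals and gain sequences. For each constant $\sigma>0$, $\lambda$ is bounded uniformly over time and switching signals.

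*Proof:* No constant below depends on the switching signal.

*Step 1: a potential.* By (6), we can choose $\phi(0)$ with $z(0)=\mu L\phi(0)$. Put $\phi(k+1)=\phi(k)-y(k)$. Then $z=\mu L\phi$ at all times, and hence

$$\phi(k+1)=V\phi(k)+P_M(k)+p(k).$$

Call $s$ a *reset* if $s=0$ or $g(s-1)=0$. At a reset, $P_M(s)=0$. Let $s'\le\infty$ be the next reset.

For a proportional router and $s\le k<s'$, we have $P_M(k)=bC(\phi(s)-\phi(k))$. Thus

$$\phi(k+1)=Q\phi(k)+bC\phi(s)+p(k).$$

For the absorbing router, $\phi(s+1)=V\phi(s)+p(s)$. For $s<k<s'$, we have $Cy(k)=0$ and $(I-C)P_M(k)=0$. Thus

$$\phi(k+1)=(Q+C)\phi(k)+(I-C)p(k),$$

and here $(Q+C)^j(I-C)=Q^j(I-C)$.

Since $Q$ is Schur and $p$ is bounded, both cases give

$$\|\phi(s+n)-T_n\phi(s)\|_\infty\le c,\qquad 1\le n\le s'-s, \tag{16}$$

with the stochastic matrices

$$T_n=Q^n+\sum_{j<n}Q^jbC\ \ \text{(proportional)},\qquad T_n=(Q+C)^{n-1}V\ \ \text{(absorbing)}.$$

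*Step 2: the estimates are bounded.* Fix a gateway $o$. Let $\eta$ be the $N$th power of the smallest number among the positive entries of $V$ and, if present, $b$. We claim that, for all $n\ge1$ and all $i$, we have $(T_n)_{ij}\ge\eta$ for some $j$ that equals $o$ or is strictly closer to $o$ than $i$.

Take a shortest path from $i$ to $o$, of length $d\le N-1$.

- For a proportional router with $n\le d$, follow the path for $n$ steps in $Q^n$. If $n>d$, use the $(i,o)$ entry of $Q^dbC$.
- For the absorbing router, follow the path through the $n-1$ factors $Q+C$. If a gateway is reached, stay there, with weight one. The final factor $V$ advances one more step, or stays at $o$.

This proves the claim. In any product of $N$ matrices $T_n$, all entries of column $o$ are therefore at least $\eta^N$.

By Lemma 1(c) and (16), over $N$ consecutive resets $\operatorname{osc}\phi$ is multiplied by at most $1-\eta^N$ and increased by at most a constant. Between resets it increases by at most a constant. So $\operatorname{osc}\phi$ is bounded.

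By (16), $\|y(k)\|_\infty=\|\phi(k)-\phi(k+1)\|_\infty\le\operatorname{osc}\phi(s)+2c$ for $s\le k<s'$. Hence $y$ is bounded, and so is $P_M=\mu L\phi-y-p$.

*Step 3: a grid-connected step contracts the prices.* Let $\sigma$ be constant and $x=\lambda-\lambda_0\mathbf 1$, so that $x(k+1)=W_{g(k)}x(k)+\sigma y(k)$. The matrix $W_0^{N-1}$ is positive and stochastic, and $W_1$ has a row sum below one. Hence $\|W_0^{N-1}W_1\|_\infty=1-\theta$ for some $\theta\in(0,1)$. Since $0\le W_1\le W_0$,

$$g(k)=1\quad\Longrightarrow\quad\|x(k+N)\|_\infty\le(1-\theta)\|x(k)\|_\infty+c. \tag{17}$$

*Step 4: isolated periods of any length.* Suppose that $g(j)=0$ for $s\le j<k$, and put $X=\|x(s)\|_\infty$. We show that

$$\|x(k)\|_\infty\le(1+\theta)X+c. \tag{18}$$

Choose $n_0\ge1$ such that $\|W_0^n-\mathbf 1\pi^T\|_\infty\le\theta$ for $n\ge n_0$. Up to time $s+n_0$ we have $\|x\|_\infty\le X+c$, so assume $k>s+n_0$. Put $\bar x=\pi^Tx$. Boundedness of $y$ and Lemma 1(a) give

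$$\|x(j)-\bar x(j)\mathbf 1\|_\infty\le\theta X+c_2,\qquad s+n_0\le j\le k. \tag{19}$$

Choose a constant $c_3\ge c_2+|\lambda^*-\lambda_0|$ such that $|\bar x(s+n_0)|\le X+c_3$. If $\bar x(j)>X+c_3$ for some $j$ in the range of (19), then all $\lambda_i(j)\ge\lambda^*$. In that case $\mathbf 1^Ty(j)=-\mathbf 1^Tp(j)\le0$.

Suppose that $\bar x(k)>X+c_3$. Let $j_0>s+n_0$ be the start of the final run of times at which this inequality holds. Then $\bar x(j_0)\le X+c$, and

$$
\bar x(k)-\bar x(j_0)=\sigma\pi^T\big(\phi(j_0)-\phi(k)\big)\le\frac\sigma N\sum_{j=j_0}^{k-1}\mathbf 1^Ty(j)+2\sigma\sup_j\operatorname{osc}\phi(j)\le c .
$$

So $\bar x(k)\le X+c$ in every case. The lower bound is symmetric, and (19) gives (18).

Finally, cut time into blocks. Each block is a maximal, possibly empty, run of isolated steps followed by $N$ steps of which the first is grid-connected. The last block may be an infinite isolated run. By (17) and (18), a block that starts with $\|x\|_\infty=X$ ends with $\|x\|_\infty\le(1-\theta^2)X+c$. Inside it, $\|x\|_\infty\le2X+c$. Hence $x$ is bounded. ∎

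**Theorem 4.** Let Assumptions 1 and 2 hold, and let the gain be constant. Suppose either that $0<\sigma\le\sigma^*$, with any router, or that $0<\sigma\ell<\kappa_1$ in the matched setting of Theorem 2. Then, for each admissible initial state, there are $K>0$ and $\rho\in(0,1)$ such that, for every switching signal and all $s<k$,

$$g(s)=\dots=g(k-1)=g\quad\Longrightarrow\quad\mathcal E_g(k)\le K\rho^{k-s}. \tag{20}$$

If $g(0),\dots,g(n-1)$ contains $n_{\rm sw}$ switches, then

$$\sum_{k=1}^n\mathcal E_{g(k-1)}(k)\le\frac{K(1+n_{\rm sw})}{1-\rho}.$$

*Proof:* By Lemma 3, both errors are bounded by one number $R$ for all times and all switching signals. Both modes are exponentially convergent, by Theorem 1 or Theorem 2. Apply this to the $g$-interval $[s+1,k]$ and enlarge $K$ to obtain (20). Summing (20) over the maximal runs of constant mode gives the last inequality. ∎

*Remark 4:* If $\lambda^*\ne\lambda_0$, then (20) fails for every nonnegative vanishing gain. Let the microgrid be grid-connected until time $s$ and isolated afterwards. By Theorem 1, $\lambda(s)\to\lambda_0\mathbf 1$ as $s\to\infty$. By Lemma 3, $\sigma(k)y(k)\to0$ uniformly over these signals. Hence $\lambda(s+n)\to\lambda_0\mathbf 1$ for each fixed $n$, and the recovery time grows without bound.

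## V. NUMERICAL ILLUSTRATION

The following values are computed directly from the test data of [1], without simulation. That system has six buses, five DGs and a load of 550 MW. It satisfies Assumption 1 with $\ell=93.81$ and $2B_i\overline P_i\le0.084$.

All poles of (9) lie above $-53$. Start the construction of Proposition 1 at $\Lambda=-60$. Under the original formula, all DGs then remain at full output, with a permanent surplus of about 128.5 MW. With (2) and the gain $\sigma(k)=1/(1+k)$ of [1], Theorem 1 gives convergence from every admissible initial state.

Now take $\epsilon=\mu=0.1$, as in [1], and use the matched router. For every connected unit-weight graph on six buses and every nonempty set of gateways, $\omega_1\le7$. Hence $\kappa_1\ge0.845$. The constant gain $\sigma=0.009$ satisfies $\sigma\ell<0.845$, so Theorem 4 applies on all of these graphs.

## VI. CONCLUSION

The convergence question of [1] has a negative answer for the original generation formula and a positive answer after truncating negative prices. With constant gains and equal price steps, the ER determines whether tuning can be independent of the network. Among absorbing and proportional routers, this is possible exactly for the matched router. Below its exact threshold, the dispatch recovers exponentially after every switch, without a dwell time.

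The constants $K$ and $\rho$ still depend on the network, the data and the initial state; only the choice of gain is independent of the network. The networks of Theorem 3 have nonuniform weights, and we do not know whether unit weights allow the same failure. Changing topologies and nonseparable losses are not covered.
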